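# Marked Errors and Extra Rank Do Not Make Robust PCA Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the minimum rank of a matrix completion is NP-hard to approximate within a polynomial factor. In terms of robust PCA, suppose that an algorithm is told exactly which entries of an $n\times n$ rank-$r$ matrix are corrupted, and may return any matrix of rank $n^{\Omega(1)}r$ that fits the others. This task is NP-hard even if the matrix is perfectly incoherent, its nonzero singular values are equal, and only an $r^{-1+\delta}$ fraction of each row and column is corrupted, for any fixed $\delta>0$. At a fraction of order $1/r$, known methods recover the matrix itself. A randomized version of the reduction works over every field, and gives polynomial-factor hardness for the minrank of a graph and for linear index coding.

## 1 Introduction

Robust PCA asks for a low-rank matrix given a copy in which some entries are wrong. When an adversary places the errors, guarantees deteriorate with the rank $r$. For incoherent matrices, convex relaxations [2, 3] and alternating projections [4] tolerate a fraction of order $1/r$ per row and column. The random consensus method R2PCA of Pimentel-Alarcón and Nowak [1] replaces incoherence with genericity. It reads both the rank and the subspace from clean $(r+1)\times(r+1)$ blocks, and such blocks need not exist once the error fraction is much larger than $1/r$.

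One might hope to get past this point with two concessions. The first is to reveal the locations of the errors, which removes the search that dominates the cost of random consensus. The second is to accept an answer of larger rank. What remains is approximate minimum-rank matrix completion.

The exact problem is NP-hard [5]. Constant-factor hardness is known under conjectures related to graph coloring, over finite fields [6] and for real completions with bounded entries [7]. Chawin and Haviv obtained constant-factor NP-hardness in these settings [8, 9]. To our knowledge, the literature has not excluded an efficient algorithm that always returns rank $O(r\log n)$.

The main contribution of this paper is a reduction that turns the sparsity of a vector into the rank of a completion, losing only a constant factor. The idea is to cut a completion into small *pieces*, as random consensus does, but in the analysis. We design the error pattern so that every low-rank completion is a sum of almost independent pieces. Their diagonal entries then form a sparse solution of a prescribed linear system.

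It follows that the two concessions together do not suffice. Just beyond the error fraction $1/r$, it is NP-hard even to estimate the rank within a polynomial factor. The lower bound applies to arbitrary completions, with no restriction on symmetry, definiteness or the size of the entries.

## 2 Model and Main Results

The input consists of an integer $r$, a set $\Omega$ of *marked* positions, and an $n\times n$ matrix

$$\mathbf M=\mathbf L+\mathbf S. \tag{1}$$

A *completion* is any matrix that equals $\mathbf M$ outside $\Omega$. As in [1], the coherence of a rank-$r$ matrix is $n/r$ times the largest diagonal entry of the orthogonal projection onto its column space. Its smallest possible value is 1. For a fixed $\delta\in(0,1)$, we use these assumptions.

- **(B1)** $\mathbf L$ has rank $r$ and coherence 1, and its nonzero singular values are equal.
- **(B2)** $\mathbf L$ is symmetric, with integer entries between $-9$ and $9$.
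- **(B3)** The support of $\mathbf S$ is $\Omega$, which has at most $n/r^{1-\delta}$ positions in each row and column.

**B1** and **B2** exclude spikiness and poor conditioning of $\mathbf L$ as sources of difficulty. **B3** says that errors are rare and that their locations are known. The next theorem, proved in Appendix A, says that such data cannot be told apart from data with no explanation of comparable rank.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed $\delta\in(0,1)$, it is NP-hard under deterministic reductions to distinguish the following cases.*

- *Yes: $\mathbf M$ has a decomposition (1) satisfying **B1**–**B3**.*
- *No: every real or complex completion has rank greater than $n^{c\delta}r$.*

**Remark 1.** The exponent in **B3** is optimal. At a small constant times $n/r$ errors per row and column, a matrix satisfying **B1** and **B2** can be recovered in polynomial time, even without $\Omega$ [4].

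**Remark 2.** In the Yes case, a rank-$r$ matrix fits the unmarked entries with zero error. So unless P = NP, low-rank approximation with 0/1 weights admits no finite approximation ratio in polynomial time, even if the output may have rank $n^{c\delta}r$.

## 3 Reduction

The reduction has two parts (Algorithm 1). The first turns a formula into a linear system

$$\sum_{i\in C}e_i=0\quad\text{for all }C\in\mathcal C,\qquad\sum_{i=1}^Ne_i=1, \tag{2}$$

where $\mathcal C$ is a family of nonempty subsets of $[N]=\{1,\dots,N\}$, each of size at most 9.

**Lemma 1.** *There are a constant $c_0>0$ and a polynomial-time algorithm that maps a 3-CNF formula to a system (2) with $N\ge40$, and to positive integers $k,K$ with $4N^{c_0}k\le K\le N$, such that:*

1. *If the formula is satisfiable, (2) has a solution in $\{0,\pm1\}^N$ with exactly $k$ nonzero entries.*
2. *Otherwise, over every field, every solution has more than $K$ nonzero entries.*

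Strong hardness results for related lattice and coding problems have appeared recently [14–16], and we claim no priority for the polynomial gap itself. We need that gap together with sets of bounded size, so Appendix B gives a full proof. It uses the recursion on signed combinations of assignments of Dinur, Kindler, Raz and Safra [10], a row-versus-column test as in [11], and the expanders of Guruswami, Umans and Vadhan [12]. The linearity of these expanders was observed by Cheraghchi (see [13]).

The second part turns (2) into an error pattern. Let $q\ge N^{30}$ be prime. Index rows and columns by the set $X$ of polynomials over $\mathbb F_q$ of degree less than 10, so that $n=q^{10}$. Write $x_i:=x(i)$ for $i\in[N]$. Any ten coordinates of a uniformly random $x\in X$ are independent and uniform. Define

$$\operatorname{Ag}(x,y):=\{i\in[N]:x_i=y_i\}.$$

A solution $e$ of (2) gives the matrix

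$$\mathbf L(x,y):=\sum_{i\in\operatorname{Ag}(x,y)}e_i. \tag{3}$$

Most entries of $\mathbf L$ can be written down without knowing $e$. The diagonal entries are 1, and an entry is 0 whenever $\operatorname{Ag}(x,y)$ is empty or belongs to $\mathcal C$. We mark all other positions. Agreement patterns of this kind are familiar from hardness proofs for coloring [17]. Here the additional zeros indexed by $\mathcal C$ impose linear equations.

Each nonzero $e_i$ contributes about $q$ to the rank of (3). The central step is that no completion can do much better.

**Lemma 2.** *If this pattern has a complex completion of rank $R\le Nq$, then (2) has a complex solution with at most $2R/q+2$ nonzero entries.*

> **Algorithm 1: From satisfiability to completion**
>
> **Input:** a 3-CNF formula, and $\delta\in(0,1)$.
>
> **Part 1: Build the linear system**
> - Compute $N,\mathcal C,k,K$ by Lemma 1.
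>
> **Part 2: Build the matrix**
> - Set $a=\lceil30/\delta\rceil$ and find a prime $q\in[N^a,2N^a]$.
> - Set $\Omega=\{(x,y):x\ne y,\ \operatorname{Ag}(x,y)\notin\mathcal C\cup\{\emptyset\}\}$.
> - Let $\mathbf M$ be 1 on the diagonal, 10 on $\Omega$, and 0 elsewhere.
>
> **Output:** $\mathbf M$, $\Omega$, and $r=1+k(q-1)$.

## 4 More about the Assumptions

In a hardness theorem, each condition on the Yes case strengthens the statement. **B1**–**B3** show that boundedness and incoherence do not help. The small error fraction alone is not the difficult part, since it can be arranged by placing copies of an instance along a diagonal. The substance of Theorem 1 is the polynomial gap in the rank.

The theorem has three limitations. First, the matrices (3) are highly structured and do not satisfy the genericity assumptions of [1]. It therefore does not exclude an efficient algorithm for almost every $\mathbf L$. Second, a completion must fit the unmarked entries exactly, and we do not claim that the Yes case has a unique completion. Third, the constant $c$ is very small, and we do not reach the factor $n^{1-o(1)}$.

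## 5 Handling Other Fields

The *minrank* of a graph over a field is the least rank of a matrix with nonzero diagonal and with zeros at all pairs of distinct nonadjacent vertices [20]. Over a finite field it equals the length of the shortest scalar linear index code [21].

Our set $\Omega$ is symmetric, and $\mathbf M$ agrees with the identity outside it. Since rows can be rescaled, the least rank of a completion is the minrank of the graph with edge set $\Omega$. Theorem 1 thus applies to real and complex minrank. Only one step of its proof depends on the field, and Appendix C replaces that step by randomizing $X$.

**Theorem 2.** *There is a constant $c'>0$ such that, over any fixed field, no randomized polynomial-time algorithm approximates the minrank of $n$-vertex graphs within a factor $n^{c'}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 6 Conclusions

Minimum-rank completion is NP-hard to approximate within a polynomial factor. For incoherent matrices, the change from efficient recovery to this degree of hardness takes place at the error fraction $r^{-1+o(1)}$. It remains open whether the factor can be made nearly linear, and whether a comparable barrier holds for generic matrices.

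## References

[1] D. Pimentel-Alarcón and R. Nowak, *Random consensus robust PCA*, AISTATS, 2017.

[2] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, *Rank-sparsity incoherence for matrix decomposition*, SIAM Journal on Optimization, 2011.

[3] D. Hsu, S. Kakade and T. Zhang, *Robust matrix decomposition with sparse corruptions*, IEEE Transactions on Information Theory, 2011.

[4] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, *Non-convex robust PCA*, NIPS, 2014.

[5] R. Peeters, *Orthogonal representations over finite fields and the chromatic number of graphs*, Combinatorica, 1996.

[6] M. Langberg and A. Sprintson, *On the hardness of approximating the network coding capacity*, IEEE Transactions on Information Theory, 2011.

[7] M. Hardt, R. Meka, P. Raghavendra and B. Weitz, *Computational limits for matrix completion*, COLT, 2014.

[8] D. Chawin and I. Haviv, *Improved NP-hardness of approximation for orthogonality dimension and minrank*, SIAM Journal on Discrete Mathematics, 2023.

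[9] D. Chawin and I. Haviv, *New hardness results for low-rank matrix completion*, MFCS, 2025.

[10] I. Dinur, G. Kindler, R. Raz and S. Safra, *Approximating CVP to within almost-polynomial factors is NP-hard*, Combinatorica, 2003.

[11] E. Ben-Sasson and M. Sudan, *Robust locally testable codes and products of codes*, Random Structures & Algorithms, 2006.

[12] V. Guruswami, C. Umans and S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, Journal of the ACM, 2009.

[13] M. Cheraghchi and P. Indyk, *Nearly optimal deterministic algorithm for sparse Walsh-Hadamard transform*, arXiv:1504.07648, 2015.

[14] S. Gao, *Mathematics and efficiency of Song's CVP hardness reduction*, arXiv:2610.39211, 2026.

[15] S. Kudria and J. Luo, *Hardness of unique shortest vectors and bounded distance decoding*, arXiv:2611.09497, 2026.

[16] *Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more*, arXiv:2612.12869, 2026.

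[17] I. Dinur, E. Mossel and O. Regev, *Conditional hardness for approximate coloring*, SIAM Journal on Computing, 2009.

[18] Z. Dvir, A. Garg, R. Oliveira and J. Solymosi, *Rank bounds for design matrices with block entries and geometric applications*, Discrete Analysis, 2018.

[19] M. Cohen, Y. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, ITCS, 2015.

[20] W. Haemers, *On some problems of Lovász concerning the Shannon capacity of a graph*, IEEE Transactions on Information Theory, 1979.

[21] Z. Bar-Yossef, Y. Birk, T. Jayram and T. Kol, *Index coding with side information*, IEEE Transactions on Information Theory, 2011.

[22] V. Shoup, *New algorithms for finding irreducible polynomials over finite fields*, Mathematics of Computation, 1990.

[23] L. Rónyai, L. Babai and M. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, Journal of the AMS, 2001.

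# Supplementary Material

## A Proof of Theorem 1

We first prove Lemma 2 and then combine it with Lemma 1.

A *cell* is a set $\omega=(i,b):=\{x\in X:x_i=b\}$. There are $Nq$ cells, each of size $\nu:=n/q$. Every point lies in $N$ cells, and distinct cells share at most $\nu/q$ points. The *weight* of a vector is its number of nonzero entries. Set

$$s=20N^2,\qquad\eta=\frac1{30N^3},\qquad\zeta=\frac{\eta}{2Ns},\qquad\gamma=\frac{\zeta}{Ns}.$$

We use the following fact, which follows by choosing a basis among the columns.

**(F)** A matrix of rank at most $\rho$ whose columns have weight at most $d$ has at most $\rho d$ nonzero rows.

### A.1 Spaces on different cells are almost independent

The next lemma is a form of the rank bound for block design matrices [18]. We prove it directly, using a reweighting in the spirit of [19].

**Lemma 3.** *For each cell $\omega$, let $P_\omega\subseteq\mathbb C^X$ be a space of dimension at most $s$ supported on $\omega$. There is a set $Z$ of at most $\zeta n$ points with the following property. If $P'_\omega$ is obtained from $P_\omega$ by zeroing the coordinates in $Z$, then the summation map $\bigoplus_\omega P'_\omega\to\mathbb C^X$ has kernel of dimension at most $q/2$.*

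*Proof.* Start with $Z$ empty. While some $P'_\omega$ contains a nonzero vector of weight at most $\gamma\nu$, add its support to $Z$. Each step lowers $\sum_\omega\dim P'_\omega$, so $|Z|\le Nqs\cdot\gamma\nu=\zeta n$. At the end,

$$\text{every nonzero vector of every }P'_\omega\text{ has weight greater than }\gamma\nu. \tag{4}$$

Discard the zero spaces, and let $\mathbf A_\omega$ be a basis matrix of $P'_\omega$. By (4), it keeps full column rank after at most $\gamma\nu$ rows are deleted. We can therefore extract $j:=\lceil\gamma\nu/s\rceil$ disjoint sets of rows in $\omega$, each forming an invertible matrix.

For $t\in(-\infty,0]^X$, define

$$\mathbf G_\omega(t)=\mathbf A_\omega^*\operatorname{diag}(\exp t)\,\mathbf A_\omega,\qquad \Phi(t)=\sum_\omega\log\det\mathbf G_\omega(t)-\frac{2N}{j}\sum_xt_x .$$

By the Cauchy–Binet formula, $\log\det\mathbf G_\omega(t)\ge\sum_{x\in B}t_x-\text{const}$ for each of the $j$ row sets $B$. Averaging over these sets and using $t\le0$ gives

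$$\log\det\mathbf G_\omega(t)\ge\frac1j\sum_{x\in\omega}t_x-\text{const}.$$

Hence $\Phi(t)\ge(N/j)\|t\|_1-\text{const}$, so $\Phi$ has a minimizer. There $\partial\Phi/\partial t_x\le0$ for all $x$, since each $t_x$ may be decreased.

At the minimizer, put $\tilde{\mathbf A}_\omega=\operatorname{diag}(\exp(t/2))\mathbf A_\omega\mathbf G_\omega^{-1/2}$, which has orthonormal columns. Let $\tau_{\omega,x}$ be the squared norm of its row $x$. This equals $\partial\log\det\mathbf G_\omega/\partial t_x$. Thus $\tau_x:=\sum_\omega\tau_{\omega,x}$ satisfies

$$\tau_x\le2N/j,\qquad\sum_x\tau_x\le Nqs.$$

For distinct cells, the triangle and Cauchy–Schwarz inequalities give

$$\|\tilde{\mathbf A}_\omega^*\tilde{\mathbf A}_{\omega'}\|_F^2\le\frac\nu q\sum_x\tau_{\omega,x}\tau_{\omega',x}.$$

Let $\tilde{\mathbf A}$ be the concatenation of the $\tilde{\mathbf A}_\omega$. Its nullity is the dimension we want to bound. Each zero eigenvalue of $\tilde{\mathbf A}^*\tilde{\mathbf A}$ contributes 1 to

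$$\|\tilde{\mathbf A}^*\tilde{\mathbf A}-\mathbf I\|_F^2\le\frac\nu q\sum_x\tau_x^2\le\frac{2N^2s^2}{\gamma}<2\cdot10^7N^{15}\le\frac q2.\qquad\square$$

### A.2 Proof of Lemma 2

Let $\mathbf E$ be a completion of rank $R\le Nq$. For a column $y$ and a cell $\omega=(i,y_i)$, define the *piece* $\mathbf p_{\omega,y}\in\mathbb C^X$. Its entry at $x$ is $\mathbf E(x,y)$ if $i$ is the least element of $\operatorname{Ag}(x,y)$, and 0 otherwise. It is supported on $\omega$. Since $\mathbf E(x,y)=0$ when $\operatorname{Ag}(x,y)=\emptyset$,

$$\mathbf E(\cdot,y)=\sum_{\omega\ni y}\mathbf p_{\omega,y}. \tag{5}$$

**Step 1: A few columns explain most pieces.** We grow a list $Y$ of columns, starting from the empty list. At each moment, let $P_\omega$ be the span of the $\mathbf p_{\omega,y}$ with $y\in Y\cap\omega$. Call $\omega$ *full* if $|Y\cap\omega|=s$.

A column $y$ is *eligible* if it lies in no full cell and, for some cell $\omega(y)\ni y$, the piece $\mathbf p_{\omega(y),y}$ differs from every vector of $P_{\omega(y)}$ in more than $\eta\nu$ entries. Append eligible columns until none remains or $|Y|=2Nq$. Throughout, $\dim P_\omega\le s$.

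Apply Lemma 3 to the final spaces. At most $N\zeta n/(\eta\nu)=q/(2s)$ cells contain more than $\eta\nu$ points of $Z$. Let $Y_0$ consist of the $y\in Y$ for which $\omega(y)$ is not such a cell. Then $|Y_0|\ge|Y|-q/2$.

With primes denoting zeroing on $Z$, consider the map

$$\mathbb C^{Y_0}\to\bigoplus_\omega P'_\omega,\qquad \alpha\mapsto\Big(\sum_{y\in Y_0\cap\omega}\alpha_y\mathbf p'_{\omega,y}\Big)_\omega .$$

It is injective. Indeed, if $y$ is the last column with $\alpha_y\ne0$, then component $\omega(y)$ has weight greater than $\eta\nu$ before zeroing, and so stays nonzero.

By (5), composing this map with summation gives the columns $Y_0$ of $\mathbf E$, with the rows in $Z$ zeroed. Therefore

$$R\ge|Y_0|-q/2\ge|Y|-q.$$

It follows that $|Y|<2Nq$, so the process stopped because no column was eligible. Also,

$$\sum_\omega\dim P_\omega\le N|Y|\le2N^2q.$$

At most $N|Y|/s\le q/10$ cells are full, and together they contain at most $n/10$ columns.

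**Step 2: An exact decomposition.** For each cell, define a matrix $\mathbf E_\omega$ as follows. If $y\in\omega$ lies in no full cell, column $y$ is a vector of $P_\omega$ that differs from $\mathbf p_{\omega,y}$ in at most $\eta\nu$ entries. All other columns are zero. Then $\mathbf E_\omega$ is supported on $\omega\times\omega$ and has rank at most $s$.

Restrict $\mathbf E-\sum_\omega\mathbf E_\omega$ to the columns outside full cells. Its rank is at most $3N^2q$, and its columns have weight at most $N\eta\nu$. By **(F)**, it has at most $3N^3\eta n=n/10$ nonzero rows. Thus there is a set $X'$ of at least $4n/5$ points such that

$$\mathbf E=\sum_\omega\mathbf E_\omega\quad\text{on }X'\times X'. \tag{6}$$

From now on, set every $\mathbf E_\omega$ to zero outside $X'\times X'$. For each point $x$, define a candidate solution by

$$e_i(x):=\mathbf E_{(i,x_i)}(x,x).$$

For $x\in X'$, equation (6) gives $\sum_ie_i(x)=\mathbf E(x,x)=1$.

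**Step 3: Most candidates satisfy the equations.** Fix $C\in\mathcal C$ and values $(b_i)_{i\in C}$. Let $T=\{x:x_i=b_i\text{ for all }i\in C\}$. Let $\mathbf D$ be the restriction of $\sum_{i\in C}\mathbf E_{(i,b_i)}$ to $T\times T$. Its rank is at most $9s$.

If $\operatorname{Ag}(x,y)=C$, then $\mathbf D(x,y)=0$. For $x,y\in X'$ this follows from (6), because $(x,y)$ is an unmarked zero. Otherwise every summand vanishes.

Since $|C|\le9$, for fixed $y\in T$ and $i\notin C$ exactly a $1/q$ fraction of $x\in T$ has $x_i=y_i$. So the columns of $\mathbf D$ have weight at most $N|T|/q$. By **(F)**,

$$\sum_{i\in C}e_i(x)=\mathbf D(x,x)=0$$

for all but a $9sN/q$ fraction of $x\in T$. For each $C$ the sets $T$ partition $X$, and $|\mathcal C|\le N^9$. Hence at most a $9sN^{10}/q<1/10$ fraction of points violates any of these equations.

**Step 4: Some candidate is sparse.** Apply Lemma 3 to the column spaces of the $\mathbf E_\omega$, and again to their row spaces, obtaining $Z_1$ and $Z_2$. Let $\mathbf E'_\omega$ be $\mathbf E_\omega$ with rows $Z_1$ and columns $Z_2$ zeroed. Let $\rho_\omega$ be its rank, and take a rank factorization $\mathbf E'_\omega=\mathbf U_\omega\mathbf V_\omega^{\mathsf T}$.

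The concatenations $\mathbf U$ and $\mathbf V$ each have nullity at most $q/2$. By (6), $\mathbf U\mathbf V^{\mathsf T}$ is $\mathbf E$ with some rows and columns zeroed. Sylvester's rank inequality now gives

$$R\ge\operatorname{rank}(\mathbf U\mathbf V^{\mathsf T})\ge\sum_\omega\rho_\omega-q.$$

So at most $R+q$ cells have $\mathbf E'_\omega\ne0$. On average, a point lies in at most $R/q+1$ of them, so at least half of the points lie in at most $2R/q+2$.

Since $1/5+1/10+2\zeta<1/2$, one such point $x$ belongs to $X'\setminus(Z_1\cup Z_2)$ and satisfies all the equations of Step 3. Then $e(x)$ solves (2) and has weight at most $2R/q+2$. $\square$

### A.3 Completing the proof

For fixed $\delta$, Algorithm 1 runs in polynomial time.

**Satisfiable formulas.** Take $e$ from Lemma 1 and define $\mathbf L$ by (3). This is a completion. Distinct polynomials in $X$ agree in at most nine places, so **B2** holds. In particular, $\mathbf M-\mathbf L$ has support exactly $\Omega$.

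Let $\mathbf\Pi_0$ be the orthogonal projection of $\mathbb R^X$ onto the constants. Let $\mathbf\Pi_i$ be the projection onto the mean-zero functions of $x_i$, which has rank $q-1$. By pairwise independence these projections are mutually orthogonal. Each has constant diagonal, and

$$\mathbf L=\nu\sum_ie_i(\mathbf\Pi_0+\mathbf\Pi_i)=\nu\Big(\mathbf\Pi_0+\sum_ie_i\mathbf\Pi_i\Big).$$

Thus $\mathbf L$ has rank $r=1+k(q-1)$, coherence 1, and all nonzero singular values equal to $\nu$. This is **B1**.

Finally, $N^{2/\delta}\le q\le r\le Nq$. The marked fraction of any row or column is therefore at most $N/q\le N^2/r\le r^{\delta-1}$, which is **B3**.

**Unsatisfiable formulas.** Let $R$ be the rank of a completion. By Lemmas 1 and 2, either $R>Nq\ge Kq$ or $2R/q+2>K$. As $K\ge4$, in both cases

$$R>Kq/4\ge N^{c_0}kq\ge N^{c_0}r.$$

Since $n=q^{10}\le N^{11a}\le N^{341/\delta}$, Theorem 1 follows with $c=c_0/341$. $\square$

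## B Proof of Lemma 1

We begin with an exponentially large linear system that has a short description, and shrink it repeatedly. Logarithms here have base 2. By padding, assume that the formula has $m$ variables and at most $m$ clauses, with $m$ sufficiently large. Put $\kappa=\lceil1000\log m\rceil$.

### B.1 Networks

Fix any coefficient field; the construction will not depend on it. A *weighting* $\phi$ is a function from a finite set to this field, and $|\phi|$ is the size of its support. For a map $g$, define

$$(g\phi)(y)=\sum_{g(x)=y}\phi(x).$$

Note that $|g\phi|\le|\phi|$.

A *network* is a directed multigraph with a set of binary strings (*labels*) at each node, and a map between label sets on each arrow. Its *size* is the number of nodes plus arrows.

- A *labeling* chooses labels $x_v$ with $g(x_u)=x_v$ for each arrow $g:u\to v$.
- A *solution* chooses weightings $\phi_v$ with $g\phi_u=\phi_v$ for each arrow. It is *$K$-sparse* if every $|\phi_v|\le K$.

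The unit weightings at the labels of a labeling form a solution.

A map is *local* if it reads and changes only a fixed set of at most three bits. A network has *width $w$* if all its label sets are $\mathbb F_2^w$ and all its maps are local.

The initial network has one node, with label set $\mathbb F_2^m$, and one loop per clause. The loop changes the falsifying pattern of its clause to a satisfying one, and fixes the other patterns. A satisfying assignment is a labeling. Conversely, any solution is supported in the image of every loop, and hence on satisfying assignments.

We will *normalize* networks whose labels have at most $w$ bits and whose maps are compositions of a bounded number of local and $\mathbb F_2$-linear maps. Pad the labels with zeros, and enforce each padding bit by a loop that sets it to zero. Then use Gaussian elimination to factor each linear map into $O(w^2)$ local maps, and subdivide the arrows accordingly.

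The result has width $w$, and its size grows by a factor $O(w^2)$. Labelings extend to it. Its solutions are determined by their restrictions to the old nodes, which are solutions of the old network.

### B.2 Shrinking the labels

**Lemma 4.** *Let $w\le m$ and $u:=w/\kappa\ge2^{20}$. Put $b=\lceil5\log w+\kappa/\sqrt u\rceil$. A network of width $w$ can be transformed, in time polynomial in its size and $m$, into one of width $w'\in[2\kappa,3\kappa u^{3/4}]$ and at most $2^{6b}$ times the size, such that:*

1. *If the old network has a labeling, so does the new one.*
2. *If $4K\le2^\kappa$ and the new network has a nonzero $K$-sparse solution, then the old one has a nonzero $2K$-sparse solution.*

*Proof.* Let $h=2^b\ge w^5$, $\ell=\lceil\sqrt{w/b}\rceil$ and $p=\lceil\kappa/b\rceil$. We have $b\le\kappa/100$, so $2p+3\le\ell\le w$ and $\ell^2b\le2w$. Pad the old labels to $\ell^2b$ bits, and view them as matrices $\mathbf A\in\mathbb F_h^{\ell\times\ell}$.

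**Hash functions.** We use the following theorem of [12]. Let $E$ be irreducible of degree $\ell$ over $\mathbb F_Q$. For a polynomial $f$ of degree less than $\ell$ and $\sigma\in\mathbb F_Q$, put

$$H_\sigma(f)=\big((f^{h^j}\bmod E)(\sigma)\big)_{j=0}^{p-1}.$$

Then every set $S$ of at most $h^p$ such polynomials satisfies

$$\sum_\sigma|H_\sigma(S)|\ge\big(Q-(\ell-1)(h-1)p\big)|S|.$$

Take $Q=h^2$. The polynomial $E$ can be found deterministically [22], and the maps are $\mathbb F_h$-linear. Restricting to coefficients in $\mathbb F_h$ gives matrices $\mathbf H_\sigma\in\mathbb F_h^{2p\times\ell}$ such that, for uniform $\sigma$,

$$\mathbb E_\sigma|\mathbf H_\sigma S|\ge(1-w^{-3})|S|\qquad\text{whenever }|S|\le2^\kappa.$$

Now let $S$ be a set of at most $2^\kappa$ matrices with $\ell$ rows and $d\le\ell$ columns. Fix a column position, and count how often each vector occurs there. In each fiber of $\mathbf H_\sigma$, select a most frequent vector.

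The selected vectors account for $\sum_{j\ge1}|\mathbf H_\sigma S_j|$ members of $S$, where $S_j$ is the set of vectors occurring at least $j$ times. In expectation this is at least $(1-w^{-3})|S|$. Matrices all of whose columns are selected have distinct images. A union bound over the columns gives $\mathbb E_\sigma|\mathbf H_\sigma S|\ge(1-w^{-2})|S|$.

At least $2|\mathbf H_\sigma S|-|S|$ members of $S$ are alone in their fibers, so their weights cannot cancel. Consequently, for weightings on such matrices,

$$\mathbb E_\sigma|\mathbf H_\sigma\phi|\ge(1-\epsilon)|\phi|\quad\text{if }|\phi|\le2^\kappa,\qquad\epsilon:=2w^{-2}. \tag{7}$$

The same holds for right multiplication by $\mathbf H_\sigma^{\mathsf T}$.

**The gadget.** Replace each old node by the following nodes. Here $\sigma,\tau\in\mathbb F_Q$, the set $I$ contains at most three row indices, and $\mathbf A_I$ denotes those rows.

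| Node | Label induced by $\mathbf A$ | Weighting |
|---|---|---|
| $(\sigma,I)$ | $(\mathbf H_\sigma\mathbf A,\ \mathbf A_I)$ | $\alpha_{\sigma,I}$ |
| $(\tau)$ | $\mathbf A\mathbf H_\tau^{\mathsf T}$ | $\beta_\tau$ |
| $(\sigma,\tau,I)$ | $(\mathbf H_\sigma\mathbf A\mathbf H_\tau^{\mathsf T},\ \mathbf A_I\mathbf H_\tau^{\mathsf T})$ | $\psi_{\sigma,\tau,I}$ |

All matrices of the indicated shapes are allowed as labels. There are three kinds of arrows:

- $(\sigma,I)\to(\sigma,\emptyset)$ forgets the second component.
- $(\sigma,I)\to(\sigma,\tau,I)$ multiplies on the right by $\mathbf H_\tau^{\mathsf T}$.
- $(\tau)\to(\sigma,\tau,I)$ sends $\mathbf Y$ to $(\mathbf H_\sigma\mathbf Y,\mathbf Y_I)$.

Each $\mathbf A$ induces a labeling of the gadget. By linearity, each weighting on $\mathbb F_h^{\ell\times\ell}$ induces a solution.

**Claim.** *For every nonzero $2^\kappa$-sparse solution of the gadget, there are $\mathbf A$ and $\lambda\ne0$ such that $\beta_\tau(\mathbf A\mathbf H_\tau^{\mathsf T})=\lambda$ for at least $3/4$ of all $\tau$.*

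Write $\bar\beta=\mathbb E|\beta_\tau|$, $\bar\psi=\mathbb E|\psi_{\sigma,\tau,\emptyset}|$ and $1+\theta=(1-\epsilon)^{-2}$, so that $\theta\le5w^{-2}$. By (7),

$$(1-\epsilon)\bar\beta\le\bar\psi,\qquad(1-\epsilon)|\alpha_{\sigma,I}|\le\mathbb E_\tau|\psi_{\sigma,\tau,I}|\le\bar\beta. \tag{8}$$

Thus $\bar\beta$ and all $|\alpha_{\sigma,I}|$ are at most $(1+\theta)\bar\psi$. Both averages are positive, as the solution is nonzero.

The weighting $\psi_{\sigma,\tau,\emptyset}$ is the image of each of the $\ell+2$ weightings

$$\beta_\tau,\quad\alpha_{\sigma,\emptyset},\quad\alpha_{\sigma,\{1\}},\ \dots,\ \alpha_{\sigma,\{\ell\}}.$$

Call a point of its support *good* if it has exactly one preimage in the support of each. In general, at most $|\phi|-|g\phi|$ points of the support of $g\phi$ have several preimages in the support of $\phi$. So the expected number of good points is at least $(1-(\ell+2)\theta)\bar\psi$.

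Each good point comes from one support point of $\alpha_{\sigma,\emptyset}$. By averaging, there are $\sigma$ and $\mathbf Z$ with $\lambda:=\alpha_{\sigma,\emptyset}(\mathbf Z)\ne0$ such that $\mathbf Z\mathbf H_\tau^{\mathsf T}$ is good for a fraction of $\tau$ that is at least

$$\frac{1-(\ell+2)\theta}{1+\theta}\ge\frac34.$$

For each $i$, the point $\mathbf Z$ has an extension $(\mathbf Z,\mathbf a_i)$ in the support of $\alpha_{\sigma,\{i\}}$. Goodness for any one $\tau$ makes it unique. Let $\mathbf A$ have rows $\mathbf a_i$.

Suppose $\mathbf W=\mathbf Z\mathbf H_\tau^{\mathsf T}$ is good, and let $\mathbf Y$ be its unique preimage in the support of $\beta_\tau$. Then $\beta_\tau(\mathbf Y)=\lambda$. Consider the support points of $\psi_{\sigma,\tau,\{i\}}$ with first component $\mathbf W$. Computed from $\alpha_{\sigma,\{i\}}$, there is exactly one, namely $(\mathbf W,\mathbf a_i\mathbf H_\tau^{\mathsf T})$. Computed from $\beta_\tau$, it is $(\mathbf W,\mathbf Y_{\{i\}})$. Hence $\mathbf Y=\mathbf A\mathbf H_\tau^{\mathsf T}$, proving the Claim.

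**Peeling.** Start with a $K$-sparse solution of the gadget. While it is nonzero, use the Claim and subtract $\lambda$ times the solution induced by $\mathbf A$. This lowers $\bar\beta$ by at least $3/4-1/4=1/2$, and enlarges each support by at most one.

There are thus at most $2K$ steps. All supports stay within $3K\le2^\kappa$, so the Claim continues to apply. Therefore every $K$-sparse solution of the gadget is induced by a weighting $\phi$ with $|\phi|\le2K$.

**The old arrows.** An old arrow $g:v\to v'$ acts through a map $g_I$ on a set $I$ of at most three rows. For every $\sigma$, join the nodes $(\sigma,I)$ of the two gadgets by

$$(\mathbf Z,\mathbf B)\mapsto\big(\mathbf Z+\mathbf H_{\sigma,I}(g_I(\mathbf B)-\mathbf B),\ g_I(\mathbf B)\big),$$

where $\mathbf H_{\sigma,I}$ consists of the columns $I$ of $\mathbf H_\sigma$. This is a local map between two linear maps. It sends the label induced by $\mathbf A$ to the label induced by $g(\mathbf A)$, which proves statement 1.

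Now take a nonzero $K$-sparse solution of the new network. By peeling, it is induced by weightings $\phi_v$ with $|\phi_v|\le2K$, not all zero. The new arrows imply $\mathbf H_\sigma(g\phi_v-\phi_{v'})=0$ for every $\sigma$. This difference has support at most $4K\le2^\kappa$, so (7) gives $g\phi_v=\phi_{v'}$. This proves statement 2.

Finally, normalize to width

$$w'=(2p+3)\ell b\le(2\kappa+5b)\cdot1.1\sqrt{w/b}\le3\kappa u^{3/4}.$$

Clearly $w'\ge2\kappa$. Padding, substitution and normalization multiply the size by $O(w\cdot h^4\ell^3\cdot w^2)$, which is at most $h^6$ for large $m$. $\square$

### B.3 The linear system

Apply Lemma 4 to the initial network until the width is less than $2^{20}\kappa$. Let $u_1,\dots,u_J$ and $b_1,\dots,b_J$ be the parameters used. Then

$$u_{j+1}\le3u_j^{3/4}\le u_j^{7/8}\le u_j/4.$$

Consequently $J=O(\log\log m)$, $\sum_j\log u_j\le8\log m$, and $\sum_ju_j^{-1/2}\le2^{-9}$. For large $m$,

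$$\sum_jb_j\le40\log m+J(5\log\kappa+1)+2^{-9}\kappa\le0.05\kappa.$$

The final network has size at most $(m+1)2^{0.3\kappa}\le2^{\kappa/3}$, and width $w\in[2\kappa,2^{20}\kappa]$. If the formula is satisfiable, it has a labeling. Otherwise it has no nonzero $K$-sparse solution, where $K:=2^{\kappa-1-J}$.

Introduce unknowns $e^+_{v,x}$ and $e^-_{v,x}$ for each node $v$ and label $x$. Fix a node $v_0$, and add unknowns $e^0_x$. For all nodes, labels and arrows $g:v\to v'$, impose

$$e^+_{v,x}+e^-_{v,x}=0,\qquad e^0_x+e^-_{v_0,x}=0,\qquad e^-_{v',y}+\sum_{g(x)=y}e^+_{v,x}=0.$$

Fibers of local maps have at most eight points, so each equation involves at most nine unknowns. Requiring all unknowns to sum to 1 gives a system (2). With $V$ nodes, it has $N=k2^w$ unknowns, where $k:=2V+1$. Its size is polynomial in $m$.

A labeling gives a solution in $\{0,\pm1\}^N$ with exactly $k$ nonzero entries. Conversely, $e^+$ determines all the other unknowns. So a solution with at most $K$ nonzero entries gives a nonzero $K$-sparse solution $e^+$ of the network.

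For large $m$, we have $K/k\ge2^{\kappa/2}$ and $K\le N\le2^{2^{21}\kappa}$. Lemma 1 follows with $c_0=2^{-23}$. $\square$

## C Proof of Theorem 2

Fix a field $\mathbb K$, take $\delta=1/2$, and keep the parameters of Appendix A. Put $D=Nqs$ and $\pi=\gamma/(8Ns)$, so that $\pi\ge1/D$.

Draw $D^6$ independent uniform vectors $z^j\in\mathbb F_q^N$. Let $X$ now consist of the pairs $x=(j,f)$ with $\deg f<10$, and give them coordinates $x_i=z^j_i+f(i)$. Any ten coordinates are still independent and uniform. Set $n=|X|$ and define the pattern as before.

For a satisfiable formula, (3) has rank at most $kq$. The argument of A.2 works over $\mathbb K$ whenever Lemma 3 does, and then an unsatisfiable formula forces rank greater than $N^{c_0}kq$. Since $n=N^{O(1)}$, it suffices to prove that Lemma 3 holds over $\mathbb K$ with high probability.

**A sampling property.** Consider any family of spaces $V_\omega\subseteq\mathbb K^D$, each of dimension at most $s$. Call $z\in\mathbb F_q^N$ *dependent* if the sum $\sum_iV_{(i,z_i)}$ is not direct.

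List $s$ spanning vectors per cell in a $D\times D$ matrix. The set of dependent points is determined by which minors of this matrix vanish. Over any field, $t$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{td+v}{v}$ zero patterns [23]. There are at most $4^D$ minors, so at most $2^{3D^3}$ sets arise.

Apply Hoeffding's inequality to the independent translates. Except with probability $2^{3D^3}\exp(-2D^4)$, every such set of density at least $2\pi$ in $X$ has density at least $\pi$ in $\mathbb F_q^N$. Assume this from now on.

**Bounding the kernel.** Choose $Z$ as in the proof of Lemma 3, so that (4) holds. Let $\mathcal K$ be any subspace of the kernel of the summation map. Its dimension is at most $D$.

For $x\in\omega$, let $v_{\omega,x}\in\mathcal K^*$ evaluate component $\omega$ at $x$. Let $V_\omega$ be the span of these functionals. The $V_\omega$ have dimension at most $s$ and together span $\mathcal K^*$. Moreover,

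$$\sum_{\omega\ni x}v_{\omega,x}=0\qquad\text{for every }x.$$

By (4), if $V_\omega\neq0$, then more than $\gamma\nu$ of its functionals $v_{\omega,x}$ are nonzero.

Suppose that at least $q/(4s)$ of the $V_\omega$ are nonzero. Then at least $q\gamma\nu/(4sN)=2\pi n$ points of $X$ are dependent. By the sampling property, so is at least a $\pi$ fraction of $\mathbb F_q^N$.

At a dependent point, one of the $N$ spaces meets the sum of the others nontrivially. Average over the index of that space, and fix the other coordinates. This gives a space $W\subseteq\mathcal K^*$ of dimension at most $Ns$ that meets at least $\pi q/N$ of the $V_\omega$ nontrivially. Replacing $\mathcal K$ by the annihilator of $W$ lowers $\dim\mathcal K$ by at most $Ns$, and lowers $\sum_\omega\dim V_\omega$ by at least $\pi q/N$.

Starting from the whole kernel, this can happen at most $N^2s/\pi$ times. At the end, fewer than $q/(4s)$ of the $V_\omega$ are nonzero, so the remaining dimension is at most $q/4$. The whole kernel therefore has dimension at most

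$$\frac{N^3s^2}{\pi}+\frac q4<2\cdot10^9N^{19}+\frac q4\le\frac q2.\qquad\square$$
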